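# The Optimal Round Complexity of Compressed Federated Learning via Mapping to Random Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim et al. (2024) compress federated updates in an alternative space and prove that the mapping does not harm convergence. We show that a suitable mapping strictly improves their guarantee, and we determine how far any method can go. Under their assumptions and per-round budget, our method divides both compression-dependent terms of their round complexity by at least $\sqrt N$, up to constants, where $N$ is the number of clients. It also replaces the model dimension by the positive trace of the Hessian. For finite-bit messages, our bound has four terms. We prove that in high dimension all four are necessary for every randomized interactive protocol. The optimal cost of heterogeneity grows linearly at first, then logarithmically, and saturates at $\log N$.

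## 1. Introduction

In federated learning (FL), clients train a common model by exchanging updates with a server (McMahan et al., 2017). The uplink is usually the bottleneck, so updates are sparsified or quantized. Kim et al. (2024) apply an orthogonal mapping before compression and analyze the resulting error-feedback algorithm. With the best constant learning rate, their Theorem 4.3 gives $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ after

$$
\mathcal O\left(\frac{L\Delta}{\rho\epsilon^2}+\frac{L\Delta\sigma_l^2}{NH\epsilon^4}+\frac{L\Delta(\sigma_g+\sigma_l/\sqrt H)}{\rho\epsilon^3}\right)\tag{1}
$$

rounds. Here $L$ is the smoothness, $\Delta$ the initial gap, $H$ the number of local gradients per round, $\sigma_l$ the noise, $\sigma_g$ the heterogeneity, and $\rho$ the contraction parameter of the compressor.

**Motivation.** Bound (1) does not depend on the mapping, because Top-$k$ has worst-case parameter $\rho=k/d$ in every basis. Refined error-feedback methods also retain the term $L\Delta/(\rho\epsilon^2)$. This term is unavoidable for zero-respecting algorithms (Huang et al., 2022), but algorithms that change the basis need not belong to that class. We therefore ask:

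*How many rounds does compressed FL need when the mapping, and everything else in the protocol, can be chosen freely?*

**Goal & Overview.** We answer in terms of an upper bound $\tau$ on the sum of the positive Hessian eigenvalues of the global loss. The choice $\tau=dL$ is always valid, so this adds no assumption. Our clients project their gradients onto about $\tau/L$ shared random directions, reduce the coordinates modulo a shared period, and compress the result.

**Main Contribution.** Our method needs $\mathcal O(\mathcal T)$ rounds, where

$$
\mathcal T=\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma_l^2}{NH\epsilon^4}+\frac{\Delta\sigma_l}{\epsilon^3}\sqrt{\frac{LL_c}{NH}}+\frac{L_c\Delta}{\epsilon^2}\Lambda,
\qquad
\Lambda=\ln\left(1+\min\left\{N,\frac{\epsilon^2+\sigma_g^2}{N\epsilon^2}\right\}\right).\tag{2}
$$

For an arbitrary contractive compressor, $L_c=L+\tau/(\rho d)$. For messages of $B$ bits, $L_c=\tau/B$, and we prove a matching lower bound in high dimension. The lower bound places no restriction on the mapping, the encoder or the local updates.

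## 2. Preliminaries

### 2.1. Federated Learning

The objective is $F=\frac1N\sum_{n=1}^NF_n$ on $\mathbb R^d$, with $F(w^0)-\inf F\le\Delta$. In each round of a *protocol*, client $n$ calls its stochastic gradient oracle $\widetilde\nabla F_n$ at up to $H$ adaptively chosen points and uploads one message. The server may then broadcast anything. After $T$ rounds, the server outputs $\hat w$. All parties share randomness. The symbols $\lesssim$, $\gtrsim$ and $\mathcal O$ hide universal constants only.

### 2.2. Gradient Compression

**Definition 2.1 (Uplinks).** We consider three kinds of message, each with its own constant $L_c$.

- **(B)** A string of $B$ bits. Set $L_c=\tau/B$.
- **(C)** A scalar multiple of one output of a given compressor $\mathcal C$ satisfying $\|g-\mathcal C(g)\|^2\le(1-\rho)\|g\|^2$ for all $g\in\mathbb R^d$. Set $L_c=L+\tau/(\rho d)$.
- **(K)** One output of Top-$k$. Set $L_c=\tau/k$.

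For positively homogeneous compressors, including Top-$k$ and $k$-Sparse-Binary, the scalar in (C) can be absorbed into the input.

## 3. Proposed Method

We first describe the mapping and then its use in FL.

### 3.1. Mapping to a Random Folded Space

Let $Z\in\mathbb R^{d\times m}$ have independent standard Gaussian columns $z_1,\dots,z_m$, and let $\lambda>0$. Define

$$
\varphi(g)=Z^\top g \bmod 2\pi N\lambda\ \in[-\pi N\lambda,\pi N\lambda)^m .
$$

The reduction never increases the magnitude of a coordinate, and it bounds the coordinates however heterogeneous the clients are. If $\bar g=\frac1N\sum_ng_n$, then $\bar y=\frac1N\sum_n\varphi(g_n)$ equals $Z^\top\bar g$ modulo $2\pi\lambda$. Gaussian integration by parts therefore gives

$$
\mathbb E_Z\big[\lambda\sin(\bar y_j/\lambda)\,z_j\big]=e^{-\|\bar g\|^2/(2\lambda^2)}\,\bar g.\tag{3}
$$

The server thus recovers the direction of $\bar g$ when $\lambda$ is comparable to $\|\bar g\|$.

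### 3.2. Application to Communication-efficient FL

**Mapping construction.** Training proceeds in stages of several rounds. In each stage, one scalar per client determines $\lambda$.

**Gradient mapping and compression.** Client $n$ conveys $y_n=\varphi(g_n)$, and the server decodes $\hat y_n$. Conditionally on everything before the upload, these estimates are independent and satisfy

$$
\mathbb E\hat y_n=y_n,\qquad \mathbb E\|\hat y_n-y_n\|^2\le\gamma\big(\|y_n\|^2+m\lambda^2\big).\tag{4}
$$

Lemma A.2 implements this on each uplink.

**Server-side aggregation.** The server rounds the sines in (3) to random signs. Because only $2^m$ steps are possible, we can control the curvature along all of them at once, even though the compression errors depend on $Z$.

**Algorithm 1.** For $s=0,\dots,S-1$, with fresh randomness:

1. Each client averages $HR$ stochastic gradients at $w^s$ into $g_n$. This takes $R$ rounds.
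2. Set $h_s^2=\nu^2+L^2\|w^s-w^0\|^2/(S^2d)$ and draw a shared $z_0\sim\mathcal N(0,I_d)$. Client $n$ rounds $\langle z_0,g_n\rangle/h_s$ to the nearest integer $q_n$ and uploads $q_n\bmod M$.
3. The server broadcasts the residue $q\in[-M/2,M/2)$ of $\sum_nq_n$. Set $\lambda=h_s(1+|q|/N)$.
4. Draw a shared $Z$. Each client uploads $\varphi(g_n)$ as in (4). Let $\hat y=\frac1N\sum_n\hat y_n$.
5. The server broadcasts random signs $b_j\in\{\pm1\}$ with means $\sin(\hat y_j/\lambda)$. Set $w^{s+1}=w^s-\eta\lambda Zb/m$.

Output $\hat w$ uniformly from $w^0,\dots,w^{S-1}$.

**Remark (Requirements).** Unlike the algorithm of Kim et al., this method uses its local gradients as a minibatch and needs no public data. Its downlink carries one integer and $m$ bits per stage. It assumes that the problem constants are known, and we have not optimized its arithmetic cost.

## 4. Convergence Analysis

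**Assumption 4.1.** $F$ is $L$-smooth. The number $\tau\in(0,dL]$ bounds the sum of the positive eigenvalues of $\nabla^2F(w)$ for almost every $w$.

**Assumption 4.2.** Oracle calls use independent samples, are unbiased, and have variance at most $\sigma_l^2$. For all $w$, $\frac1N\sum_n\|\nabla F_n(w)-\nabla F(w)\|^2\le\sigma_g^2$. We allow $\sigma_g=\infty$.

The assumptions of Kim et al. imply these with $\tau=dL$.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $0<\epsilon^2\le L\Delta$. For uplink (B), suppose $B\ge\log_2(2NdL\Delta/\epsilon^2)$. With the parameters in (5), Algorithm 1 achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ in $\mathcal O(\mathcal T)$ rounds on each uplink. For uplink (K), $\Lambda$ may be replaced by $\min\{\Lambda,1\}$.*

The proof is in Appendix A.1. To compare with (1), take uplink (C) and the worst case $\tau=dL$. Then $L_c\le2L/\rho$. Since $\ln(1+x)\le\sqrt x$, the last two terms of (2) are at most a constant times

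$$
\frac1{\sqrt N}\left(\frac{L\Delta}{\rho\epsilon^2}+\frac{L\Delta\sigma_g}{\rho\epsilon^3}+\frac{L\Delta\sigma_l}{\sqrt{\rho H}\,\epsilon^3}\right).
$$

The gain is larger when $\tau\ll dL$ or $\sigma_g^2\gg N\epsilon^2$.

**Corollary 4.4.** *Let $\hat L=L+\tau/k$ for uplink (K), and $\hat L=L_c\ln(N+1)$ for uplink (C). Under arbitrary heterogeneity, $T$ rounds suffice for*

$$
\mathbb E\|\nabla F(\hat w)\|^2\lesssim\sqrt{\frac{L\Delta\sigma_l^2}{NHT}}+\frac{\hat L\Delta}{T}.
$$

Linear speedup therefore holds for $H\le\sigma_l^2LT/(N\hat L^2\Delta)$, compared with $H=\mathcal O(T^{1/3}/N)$ in Kim et al. With $k\ge\tau/L$, Top-$k$ attains the rate of uncompressed minibatch SGD in every dimension.

The next theorem shows that (2) is optimal.

**Theorem 4.5.** *There is a universal constant $C$ with the following property. Consider uplink (B), and let*

$$
N\ge2,\qquad \sigma_g\ge C\epsilon,\qquad L\Delta\ge C\epsilon^2,\qquad \tau\ge CL\ln^2(NH\mathcal T).
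$$

*Suppose a $T$-round protocol achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ whenever Assumptions 4.1 and 4.2 hold and every $F_n$ is $L$-smooth. Then*

$$
T\gtrsim\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma_l^2}{NH\epsilon^4}+\frac{\Delta\sigma_l}{\epsilon^3}\sqrt{\frac{L\tau}{NHB}}+\frac{\Lambda}{B}\min\left\{d,\frac{\tau\Delta}{\epsilon^2}\right\}.
$$

*In particular, $T\gtrsim\mathcal T$ when $d\ge\tau\Delta/\epsilon^2$.*

Appendix A.2 proves the last term, and Appendix A.3 proves the first three. The last term has three regimes:

| Heterogeneity $\sigma_g^2/\epsilon^2$ | Order of $\Lambda$ |
|---|---|
| between a constant and $N$ | $\sigma_g^2/(N\epsilon^2)$ |
| between $N$ and $N^2$ | $\ln(2\sigma_g^2/(N\epsilon^2))$ |
| above $N^2$ | $\ln N$ |

## 5. Related Works

**Error feedback and compression.** NEOLITHIC (Huang et al., 2022; He et al., 2023) nearly attains the zero-respecting lower bound. We borrow its combination of batching and repeated compression. EF21-SGDM (Fatkhullin et al., 2023) and SCAFCOM (Huang et al., 2024) allow arbitrary heterogeneity. All three retain the term $L\Delta/(\rho\epsilon^2)$. For Top-$k$, Corollary 4.4 replaces $dL/k$ by $L+\tau/k$. For general compressors with $\tau$ near $dL$ and large heterogeneity, our bound can lose a factor $\ln(N+1)$ against the latter two. MARINA (Gorbunov et al., 2021) gains a factor $\sqrt N$ using uncompressed reference gradients and can be faster when $d\ll\tau\Delta/\epsilon^2$. Tyurin et al. (2024) obtain an analogue of our third term for homogeneous data, with $d$ in place of $\tau/L$ and a lower bound for a restricted class of methods.

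**Curvature-dependent guarantees.** Shared Gaussian projections with trace-dependent cost come from CORE (Yue et al., 2023), whose nonconvex analysis uses exact gradients and a Lipschitz Hessian. In the stochastic bounds of Li et al. (2025) and Chen et al. (2024), an effective dimension multiplies the $T^{-1/2}$ term. Pointwise trace conditions, including the positive trace, also appear in zeroth-order optimization (Peng et al., 2026; arXiv:2612.06907). Compared with these works, we keep the uncompressed noise term, allow arbitrary contractive compressors or finite messages, and prove optimality among all finite-bit protocols.

**Coding and lower-bound techniques.** Encoding a sum modulo a period goes back to Körner and Marton (1979), and Bonawitz et al. (2019) use wrap-around in FL. Our upload routines use the rounding of QSGD (Alistarh et al., 2017) and the rescaled random rotation of DRIVE (Vargaftik et al., 2021). Appendix A.2 builds on information bounds for mean estimation (Garg et al., 2014) and on conditioning that makes Gaussian sources independent (Wagner, 2011). Our addition is to apply that conditioning at many scales, which produces the logarithm. Appendix A.3 uses hidden chains (Carmon et al., 2020), their division between clients (Arjevani & Shamir, 2015), and Bernoulli masking (Arjevani et al., 2023). Low-dimensional oracle lower bounds for a single machine appear in arXiv:2612.42959. We give a separate construction that supports noise and communication limits.

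## 6. Conclusion

A random folded mapping improves the guarantee of Kim et al. and, under the conditions of Section 4, attains the minimax round complexity of finite-bit FL in high dimension. The results are theoretical and assume full participation. We do not determine the optimal last term when $d\ll\tau\Delta/\epsilon^2$.

## A. Appendix

### A.1. Convergence Analysis

We use the parameters

$$
\begin{gathered}
\nu=\frac{\epsilon}{50},\quad S=\left\lceil\frac{16L\Delta}{\nu^2}\right\rceil,\quad m=\left\lceil\frac\tau L\right\rceil,\quad \eta=\frac1{280L},\quad M=26NSd,\quad a=\frac{\sigma_l^2}{NH\nu^2},\\
R=\left\lceil1+a+\sqrt{aL_c/L}\right\rceil,\quad \kappa=\min\left\{N,\frac{\nu^2+\sigma_g^2}{N\nu^2}+\frac aR\right\},\quad \gamma=\frac1{22000\kappa}.
\end{gathered}\tag{5}
$$

We begin with three lemmas.

**Lemma A.1.** *Fix $w$ and $\delta>0$, and let $E(x)=F(w+x)-F(w)-\langle\nabla F(w),x\rangle$. Then*

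$$
\mathbb E\max_{b\in\{\pm1\}^m}E(\delta Zb/\sqrt m)\le\delta^2(\tau+2Lm\ln2).
$$

*Proof.* Put $r(x)=E(\delta x)/(2L\delta^2)$ and $c=\tau/(2L)$. Then $r$ is $\frac12$-smooth, $r(0)=0$, $\nabla r(0)=0$, and the positive trace of $\nabla^2r$ is at most $c$. We claim that $\mathbb Ee^{r(z)}\le e^c$ for $z\sim\mathcal N(0,I_d)$.

Both Hessian bounds are convex constraints, so they survive mollification. By mollifying, subtracting the affine part at $0$ and applying Fatou's lemma, we may assume $r\in C^\infty$.

We use the classical Hopf–Lax solution. For $t\in[0,1]$, the contraction equation $y=x+t\nabla r(y)$ has a unique solution, which is smooth in $(t,x)$. Set $v(t,x)=r(y)-\frac t2\|\nabla r(y)\|^2$. With $A=\nabla^2r(y)$, differentiation gives

$$
\nabla v=\nabla r(y),\qquad\partial_tv=\tfrac12\|\nabla v\|^2,\qquad\nabla^2v=A(I-tA)^{-1}.
$$

Hence $\operatorname{tr}\nabla^2v\le2c$, and $u=e^{v+ct}$ satisfies $\partial_tu\ge\frac12\operatorname{tr}\nabla^2u$. For a Brownian motion $W$, Itô's formula shows that $u(1-t,W_t)$ is a nonnegative local supermartingale. Thus $\mathbb Ee^{r(W_1)}\le u(1,0)=e^c$, which proves the claim.

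Each $Zb/\sqrt m$ is standard Gaussian. By Jensen's inequality, $\mathbb E\max_br(Zb/\sqrt m)\le\ln(2^me^c)$. Multiply by $2L\delta^2$. ∎

**Lemma A.2.** *Property (4) can be achieved in $\mathcal O(1+(L_c/L)\ln(1+1/\gamma))$ rounds. On uplink (K), $\mathcal O(1+L_c/L)$ rounds also suffice. On uplinks (C) and (K), one scalar can be sent exactly in one round.*

*Proof.* Clients use independent parts of the shared randomness. First let $\gamma<4$, so that $\ln(2+1/\gamma)\lesssim\ln(1+1/\gamma)$. Note that $m-1\le\tau/L$.

*(K).* Send $y$ exactly in $\lceil m/k\rceil$ blocks.

*(B).* Let $j\le4N$ be the least positive integer with $j\lambda\sqrt m\ge\|y\|$. Round each coordinate without bias to the grid of spacing $j\lambda\sqrt\gamma$. The variance is at most $mj^2\lambda^2\gamma/4\le\gamma(\|y\|^2+m\lambda^2)$.

The resulting integer vector has $\ell_1$ norm at most $um$, where $u=\lceil1+\gamma^{-1/2}\rceil$. There are at most $2^m\binom{um+m}{m}\le(2e(u+1))^m$ such vectors. Sending the vector and $j$ takes $\mathcal O(m\ln(2+1/\gamma)+\ln2N)$ bits. Since $\ln(2+1/\gamma)\lesssim\ln2N\lesssim B$, the bound follows.

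*(C).* Let $0\ne x\in\mathbb R^m$, and let $V$ be the first $m$ columns of a shared Haar orthogonal matrix $U$. Put $v=Vx$ and $c=\mathcal C(v)$. Contraction gives

$$
\langle c,v\rangle\ge\tfrac12(\|c\|^2+\rho\|v\|^2)\ge\sqrt\rho\,\|c\|\|v\|.
$$

Upload $c'=c\,\|v\|^2/\langle c,v\rangle$ and decode $V^\top c'$. We have $c'=v+\xi$ with $\xi\perp v$ and $\|\xi\|^2\le\|x\|^2/\rho$. Given $v$, the vector $U^\top\xi$ is uniform on a sphere in $(x,0)^\perp$. The decoded vector is therefore exact if $m=1$. Otherwise it is unbiased, with variance at most $\frac{m-1}{\rho(d-1)}\|x\|^2$. The vector $x=0$ is sent as $0$.

Averaging $1+\lfloor4(m-1)/(\rho d)\rfloor$ independent copies gives variance at most $\|x\|^2/2$. Apply this to $y$, then to the remaining error, for $\lceil\log_2(2+1/\gamma)\rceil$ passes. The sum of the decoded vectors satisfies (4).

Now let $\gamma\ge4$. Select $m'=\lceil2m/\gamma\rceil$ coordinates uniformly, send them as above with parameter $1$, and multiply by $m/m'$. The estimate is unbiased. Its second moment is at most $(m/m')(2\|y\|^2+m\lambda^2)$, which gives (4). The round bound follows from $m'-1\le4\tau/(L\gamma)$ and $1/\gamma\lesssim\ln(1+1/\gamma)$. ∎

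**Lemma A.3.** *Condition on the start of stage $s$, and write $G=\nabla F(w^s)$ and $h=h_s$. Then*

$$
\mathbb E\lambda^2\le2\|G\|^2+10h^2,\qquad \mathbb EF(w^{s+1})\le F(w^s)-\eta\left(\tfrac1{56}\|G\|^2-9h^2\right).
$$

*Proof. Scale.* We have $\mathbb E\|\bar g-G\|^2\le\nu^2a/R\le\nu^2\le h^2$. Let $p=\langle z_0,\bar g\rangle$. Since $|q|\le|\sum_nq_n|$ and $|\frac hN\sum_nq_n-p|\le h/2$, we always have $\lambda\le|p|+2h$. This gives the first claim.

By smoothness and (5),

$$
(\mathbb Ep^2)^{1/2}\le\sqrt{2L\Delta}+L\|w^s-w^0\|+\nu\le3Sdh.
$$

With probability at least $15/16$, therefore, $|p|\le12Sdh$. On this event $|\sum_nq_n|<M/2$, so $q=\sum_nq_n$ and $\lambda\ge|p|$. Also $\mathbb P(|p|\ge\|\bar g\|)\ge0.317$. Hence $\mathbb P(\lambda\ge\|\bar g\|)\ge1/4$, and $\theta=e^{-\|\bar g\|^2/(2\lambda^2)}$ satisfies $\mathbb E\theta\ge e^{-1/2}/4\ge1/7$.

*Upload error.* Put $\zeta^2=\mathbb E\|\hat y-\bar y\|^2/m$. By (4) and independence,

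$$
\zeta^2\le\frac\gamma N\left(\frac1{Nm}\sum_n\mathbb E\|y_n\|^2+\mathbb E\lambda^2\right).
$$

The first term in parentheses is at most $\pi^2N^2\mathbb E\lambda^2$. Because $\|y_n\|\le\|Z^\top g_n\|$, it is also at most $\|G\|^2+\sigma_g^2+N\nu^2a/R$. Together these give

$$
\zeta^2\le110\gamma\kappa(\|G\|^2+h^2)=(\|G\|^2+h^2)/200.
$$

*Descent.* By (3), the Lipschitz property of the sine, and Cauchy–Schwarz,

$$
\begin{aligned}
\mathbb E\langle G,\lambda Zb/m\rangle&\ge\mathbb E[\theta\langle G,\bar g\rangle]-\|G\|\zeta\ \ge\ \tfrac17\|G\|^2-\|G\|(\nu+\zeta)\\
&\ge\tfrac1{14}\|G\|^2-7\nu^2-7\zeta^2\ \ge\ \tfrac1{28}\|G\|^2-8h^2.
\end{aligned}
$$

The scale $\lambda$ is independent of $Z$. Lemma A.1 with $\delta=\eta\lambda/\sqrt m$ bounds the expected Taylor remainder by $\frac52L\eta^2\mathbb E\lambda^2\le\eta(\frac1{56}\|G\|^2+h^2)$. Combining the linear term and the remainder proves the second claim. ∎

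*Proof of Theorem 4.3.* Let $A=\sum_{s<S}\mathbb E\|\nabla F(w^s)\|^2$ and $D=\sum_{s<S}\mathbb Eh_s^2$. Since $\|Zb\|^2\le m\|Z\|_F^2$, we have $\mathbb E\|w^{s+1}-w^s\|^2\le\eta^2d\,\mathbb E\lambda^2$. By induction, $A$ and $D$ are finite. Moreover, $\mathbb E\|w^s-w^0\|^2\le S\eta^2d(2A+10D)$, so

$$
D\le S\nu^2+\frac{2A+10D}{280^2},\qquad\text{and hence}\qquad D\le2S\nu^2+\frac A{19600}.
$$

Summing Lemma A.3 over the stages gives

$$
A\le15680L\Delta+504D\le1988S\nu^2+0.03A.
$$

Thus $A/S\le2500\nu^2=\epsilon^2$.

It remains to count rounds. Step 2 takes $\mathcal O(1)$ rounds, because $\log_2M\lesssim B$ on uplink (B). Using $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$, we get $\ln(1+1/\gamma)\lesssim\Lambda+a/R$. Also $(L_c/L)a/R\le\sqrt{aL_c/L}$. By Lemma A.2, one stage takes

$$
\mathcal O\left(1+a+\sqrt{aL_c/L}+\Lambda L_c/L\right)
$$

rounds, with $\min\{\Lambda,1\}$ in place of $\Lambda$ on uplink (K). Multiplying by $S$ gives (2). ∎

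*Proof of Corollary 4.4.* The third term of (2) is the geometric mean of the second term and $L_c\Delta/\epsilon^2$. Also $\Lambda\le\ln(N+1)$. Apply Theorem 4.3 with $\epsilon^2$ equal to a sufficiently large constant times the claimed bound. If this exceeds $L\Delta$, output $w^0$, for which $\|\nabla F(w^0)\|^2\le2L\Delta$. ∎

### A.2. Lower Bound for Heterogeneity

In both lower bounds we take $w^0=0$. Information is measured in nats.

Let $n\ge2^\ell$ for an integer $\ell\ge0$. Put $P=\mathbf 1\mathbf 1^\top/n$ and $\Sigma=2^{\ell+1}(I-P)+4P$. Draw $X=(X_1,\dots,X_n)\sim\mathcal N(0,\Sigma\otimes I_{d_0})$, and set

$$
Y=\frac1{\sqrt{nd_0}}\sum_iX_i\sim\mathcal N(0,4I/d_0).
$$

**Lemma A.4.** *Suppose player $i$ knows $X_i$ and, on a fixed schedule, writes at most $(\ell+1)d_0/6$ bits on a public board. Every estimate $\hat Y$ computed from the board satisfies $\mathbb E\|\hat Y-Y\|^2\ge1/2$.*

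*Proof.* Fix the protocol's randomness, and let $\Pi$ be the transcript.

*Splitting off independent noise.* Let $U=\operatorname{diag}(u_i)$, where $0\le u_i\le2^\ell$ and $\sum_iu_i\le2n$. Since $\Sigma^{-1}\preceq2^{-\ell-1}I+P/4$, we have $\|U^{1/2}\Sigma^{-1}U^{1/2}\|\le\frac12+\frac12$. Thus $U\preceq\Sigma$. We may write $X=X'+(V_1,\dots,V_n)$, where $X'$ is Gaussian, $V_i\sim\mathcal N(0,u_iI)$, and all these variables are independent.

When the only nonzero entry of $U$ is $u_i=u$, define

$$
e_i(u)=\mathbb E\|V_i-\mathbb E[V_i\mid\Pi,X']\|^2.
$$

*Every player has a poorly described scale.* Take $u_i=2^\ell$ and all other entries zero. Split $V_i=G_0+\dots+G_\ell$ into independent Gaussians with coordinate variances $1,1,2,\dots,2^{\ell-1}$. Let

$$
K_j=G_0+\dots+G_j,\qquad\mathcal F_j=\sigma(X',G_{j+1},\dots,G_\ell),\qquad I_j=I(\Pi;G_j\mid\mathcal F_j).
$$

Given $X'$, player $i$'s bits determine $\Pi$. The chain rule gives $\sum_jI_j\le(\ell+1)d_0\ln2/6$, so some $I_j\le d_0/8$.

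A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2v)$ from $\mathcal N(0,vI)$. Therefore $\mathbb E\|\mathbb E[G_j\mid\Pi,\mathcal F_j]\|^2\le2v_jI_j$, where $v_j$ is the coordinate variance of $G_j$.

The transcript is determined by $K_j$ and $\mathcal F_j$. For $j\ge1$ we have $\mathbb E[G_j\mid K_j,\mathcal F_j]=K_j/2$, while $K_0=G_0$. In both cases,

$$
\mathbb E\|\mathbb E[K_j\mid\Pi,\mathcal F_j]\|^2\le4\cdot2^jI_j.
$$

The input with $K_j$ removed is $\mathcal F_j$-measurable, so $e_i(2^j)\ge2^j(d_0-4I_j)$. Each player thus has a scale $u_i^*\in[1,2^\ell]$ with $e_i(u_i^*)\ge u_i^*d_0/2$.

*Adding the errors.* Since $1\le u_i^*\le n$, we can greedily choose a set $\mathcal I$ with $n\le\sum_{i\in\mathcal I}u_i^*\le2n$. Use the splitting with $u_i=u_i^*$ on $\mathcal I$ and zero elsewhere.

The inputs producing a given transcript form a product set. Hence the $V_i$ remain independent given $(\Pi,X')$, and

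$$
nd_0\,\mathbb E\|\hat Y-Y\|^2\ge\sum_{i\in\mathcal I}\mathbb E\|V_i-\mathbb E[V_i\mid\Pi,X']\|^2\ge\sum_{i\in\mathcal I}e_i(u_i^*)\ge\frac{nd_0}2.
$$

For the middle inequality, also reveal $(V_j)_{j\ne i}$. These variables and $X'$ are independent of $V_i$. They affect $\Pi$ only through the input with $V_i$ removed, so the resulting error equals $e_i(u_i^*)$. ∎

*Proof of the last term in Theorem 4.5.* Set

$$
\Gamma=\frac{\sigma_g^2}{4\cdot10^6\epsilon^2}\ge1,\quad n=\min\{N,\lfloor\Gamma\rfloor\},\quad \ell=\lfloor\log_2\min\{n,\Gamma/n\}\rfloor,\quad q=\lfloor N/n\rfloor.
$$

Let $\mu=5000\epsilon^2/\Delta\le L$ and $d_0=\min\{d,\lfloor\tau/\mu\rfloor\}$. Write $w'$ for the first $d_0$ coordinates of $w$. Form $n$ groups of $q$ clients, and give each client in group $i$ the loss

$$
\frac\mu2\|w'\|^2-\frac{2\epsilon N}{q\sqrt{nd_0}}\langle X_i,w'\rangle.
$$

Remaining clients receive only the quadratic term. All oracles are exact.

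Then $\nabla F=\mu w'-2\epsilon Y$, and Assumption 4.1 holds. The gap is at most $\Delta$ when $\|Y\|\le50$. Since $N\le2qn$, the squared heterogeneity is at most $8\epsilon^2\sum_i\|X_i\|^2/d_0$. This has mean at most $32\cdot2^\ell n\epsilon^2$, so it exceeds $\sigma_g^2$ with probability at most $8\cdot10^{-6}$.

Let $\hat Y$ be the projection of $\mu\hat w'/(2\epsilon)$ onto the ball of radius $50$. Split its error among admissible instances, instances with $\|Y\|>50$, and the remaining instances. Using $\mathbb E\|Y\|^4\le48$,

$$
\mathbb E\|\hat Y-Y\|^2\le\frac14+\frac{4\cdot48}{50^2}+100^2\cdot8\cdot10^{-6}<\frac12.
$$

Treating each group as a player, Lemma A.4 forces $qBT>(\ell+1)d_0/6$. If $\Gamma\ge N$, then $q=1$ and $\ell+1\gtrsim\Lambda$. Otherwise $1/q\ge\Gamma/(2N)\gtrsim\Lambda$. In both cases $BT\gtrsim\Lambda d_0$. ∎

### A.3. Lower Bound for Sequential Progress and Noise

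We build a long sequence of tasks that reuse the same coordinates. The total dimension will be at most $\tau/L$, which ensures the trace bound.

**Registers.** Fix smooth functions $\alpha,\beta,\psi$ on $[0,\infty)$ as follows:

- $\beta$ is nonincreasing, equals $1$ on $[0,\frac18]$, and vanishes on $[\frac14,\infty)$.
- $\alpha$ is nonincreasing, equals $1$ on $[0,\frac14]$, and vanishes on $[\frac12,\infty)$.
- $\psi$ is nondecreasing, is constant near $0$, vanishes on $[7,\infty)$, and satisfies $\psi'\ge1$ on $[\frac18,6]$.

A *register* is a block $y$ of coordinates with a scale $s\ge1$. A *secret* $u$ is an independent uniform unit vector in that block. With $r=\|y/s-u\|$, define

$$
\alpha_u=\alpha(r),\qquad\beta_u=\beta(r),\qquad\psi_u=s\psi(r)\le0.
$$

A point *hits* $u$ if $r\le\frac12$. Hitting requires $\langle u,y/\|y\|\rangle\ge\sqrt3/2$. By the spherical cap bound, a fixed point hits a secret of dimension $k$ with probability at most $e^{-k/3}$.

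Let $\Phi$ be the sum of $\frac s2(\|y/s\|-1)_+^2$ over all registers. It is $1$-smooth. Let $\partial_u$ denote the derivative in the unit direction pointing away from $su$ within the register. By convexity, $\partial_u\Phi\ge(r-2)_+^2/(2r)$. Consequently,

$$
\beta_u<1\quad\Longrightarrow\quad\partial_u(\Phi+\psi_u)\ge1,\quad\partial_u\alpha_u\le0,\quad\partial_u\beta_u\le0.\tag{6}
$$

**Tasks.** Level $j$ adds two registers of scale $s_j=(3/2)^j$. A level-$0$ task has one secret in each of its registers, $a$ and $b$, and consists of

$$
f=\psi_a+\beta_a\psi_b,\qquad g=\beta_b.
$$

For a level-$j$ task, take two independent level-$(j-1)$ tasks $(f',g')$ and $(f'',g'')$ on the same old registers. Take secrets $u,v$ in the two new registers, and define

$$
\begin{gathered}
f=(1-\beta_u)f'+\beta_u(f''-D_{j-1})+\theta\psi_u+\beta_ug''\psi_v,\\
\theta=\alpha_u+(1-\alpha_u)g',\qquad g=\beta_v.
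\end{gathered}\tag{7}
$$

Here $D_0=2|\psi(0)|$ and $D_j=2D_{j-1}+s_jD_0$. Thus $-D_j\le f\le0$ and $D_j\lesssim2^j$.

**Lemma A.5.** *At every level, $\|\nabla^2f\|\lesssim1$. For every constant $c\ge0$, we have $\|\nabla(\Phi+f-cg)\|\ge1$ wherever $g<1$.*

*Proof.* For $i\le2$, the $i$-th derivatives of $\alpha_u,\beta_u,g',g''$ are $\mathcal O(s_j^{-i})$, and those of $\psi_u,\psi_v$ are $\mathcal O(s_j^{1-i})$. Let $G_j$ and $L_j$ be the largest gradient and Hessian norms of $f$ at level $j$. The first two terms of (7) form a convex combination, so

$$
G_j\le G_{j-1}+\mathcal O\left(1+\frac{D_{j-1}}{s_j}\right),\qquad L_j\le L_{j-1}+\mathcal O\left(\frac{1+G_{j-1}}{s_j}+\frac{D_{j-1}}{s_j^2}\right).
$$

Hence $G_j\lesssim(4/3)^j$. The increments of $L_j$ are $\mathcal O((8/9)^j)$, which is summable.

For the second claim at level $0$, apply (6) with $\partial_a$ if $\beta_a<1$, and with $\partial_b$ otherwise. At higher levels there are four cases.

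1. If $\beta_u=1$ and $g''=1$, apply (6) with $\partial_v$.
2. If $\beta_u=1$ and $g''<1$, the gradient in the old registers is that of $\Phi+f''+\psi_vg''$. The induction hypothesis applies.
3. If $\beta_u<1$ and $\theta=1$, the derivative $\partial_u$ equals
$$
\partial_u(\Phi+\psi_u)+(\partial_u\beta_u)(f''-D_{j-1}-f'+g''\psi_v)+(\partial_u\alpha_u)(1-g')\psi_u\ge1.
$$
4. If $\theta<1$, then $\beta_u=0$ and $g'<1$. The gradient in the old registers is that of $\Phi+f'+(1-\alpha_u)\psi_ug'$. The induction hypothesis applies. ∎

**The instance.** Take a task of level $\ell\ge1$. Its level-$0$ registers have dimension $k=\lfloor\tau/(4L)\rfloor$, and the others have dimension $k'=\lfloor k/\ell\rfloor$. The total dimension is at most $\tau/L\le d$.

Number the level-$0$ tasks $j=1,\dots,2^\ell$ from left to right. Unrolling (7) gives $f=W_0+W_1+W_2$, with

$$
W_1=\sum_j\chi_j\psi_{a_j},\qquad W_2=\sum_j\chi_j\beta_{a_j}\psi_{b_j}.
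$$

Here $\chi_j$ is the product of the factors $\beta_u$ or $1-\beta_u$ leading to task $j$. The remainder $W_0$ involves no $a_j$ and no $\psi_{b_j}$. Each of $W_1,W_2$ obeys the recursion $W=(1-\beta_u)W'+\beta_uW''$. Since $\sum_j1/s_j<\infty$, their values, gradients and Hessians are $\mathcal O(1)$.

Split the clients into groups of sizes $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$. Clients in group $i$ hold $\Phi+W_0+(N/N_i)W_i$, so $F=\Phi+f$. Group 2 has exact oracles. In group 1, each call multiplies the $\nabla W_1$ term by $\xi/p$, where $\xi$ is a fresh Bernoulli$(p)$ coin.

For a universal $C_0\ge1$, the local smoothness and heterogeneity are at most $C_0$, the gap is at most $C_02^\ell$, and the variance is at most $C_0(1/p-1)$. Replace each $F_n(w)$ by

$$
\frac{4C_0\epsilon^2}{L}F_n\left(\frac{Lw}{2C_0\epsilon}\right),
$$

which multiplies gradients by $2\epsilon$. Choose $1/p=1+\sigma_l^2/(4C_0\epsilon^2)$ and the largest $\ell$ with $2^\ell\le L\Delta/(4C_0^2\epsilon^2)$. The rescaled instance satisfies all the assumptions. We continue in the unscaled variables.

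*Proof of the first three terms in Theorem 4.5.* We may assume that $T\le\mathcal T$ and that every client makes exactly $H$ calls per round. Order the calls by round, then by local index, then by client. Count the output as a final query. There are $Q=NHT+1$ queries and fewer than $2^{\ell+2}$ secrets. Since $2^\ell\le\mathcal T$, the condition on $\tau$ gives, for large $C$,

$$
2^{\ell+2}Qe^{-k'/3}\le\tfrac18,\qquad2Q\,2^{k/6}e^{-k/3}\le\tfrac1{80}.\tag{8}
$$

*Secrets are found in order.* Order the secrets as $a,b$ at level $0$. In (7), list those of $f'$, then $u$, then those of $f''$, then $v$. To *delete* a secret $x$ means to replace $\alpha_x,\beta_x,\psi_x$ by zero in the oracles.

Consider any secret $x$ other than the first. Near a point that hits neither $x$ nor its predecessor, deletion changes nothing. Indeed, $\alpha_x$ and $\beta_x$ vanish there, and so does the coefficient of $\psi_x$. That coefficient contains the factor $\theta$, $g''$, $\beta_{a_j}$ or $\chi_j$ when $x$ is $u$, $v$, $b_j$ or $a_j$, respectively. For $x=b_j$, hitting the predecessor matters only for group 2, because $\psi_{b_j}$ occurs only in $W_2$.

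The run with $x$ deleted is independent of $x$, so it hits $x$ with probability at most $Qe^{-k'/3}$. If it does not, its queries agree with those of the real run up to and including the first relevant hit of the predecessor. By (8), with probability at least $7/8$:

> (E) No secret is hit until after its predecessor has been hit, and no $b_j$ is hit until after group 2 has hit $a_j$.

*Most tasks cause a delay.* Let $t_j$ be the first round in which the predecessor of $a_j$ is hit, with $t_1=1$. Let $t_j'$ be the first round in which group 2 hits $a_j$. Set

$$
J=\left\lfloor\max\left\{\frac1{21NHp},\sqrt{\frac{k}{120NHpB}}\right\}\right\rfloor.
$$

Call task $j$ *fast* if $t_j'\le\min\{T,t_j+J\}$. We claim that this has probability at most $1/16$.

Run the protocol with $a_j$ deleted. Call its first oracle query that hits the predecessor the *trigger*, and let $t$ be its round. For $j=1$, use the first query. If there is no trigger, the real run can hit $a_j$ only if the deleted run does; that event is included in the union bound below.

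Let $\mathcal L$ be the set of group-1 clients with a successful coin from the trigger through the end of round $t+J-1$. The trigger is determined before its own coin is drawn, so $\mathbb E|\mathcal L|\le NHpJ$. With probability at least $19/20$, we have $|\mathcal L|\le20NHpJ$. By the choice of $J$, either $\mathcal L$ is then empty, or its members send at most $k/6$ bits in rounds $t,\dots,t+J-1$.

Condition on all coins, the protocol's randomness and the other secrets. This fixes $t$ and $\mathcal L$ and leaves $a_j$ uniform. For each possible value of those bits, simulate the protocol with $a_j$ deleted, substituting that value for the messages of $\mathcal L$. These simulations and the deleted run contain at most $2Q\,2^{k/6}$ queries, all independent of $a_j$. By (8), except with probability $1/80$, none hits $a_j$.

In that case, compare the real run with the simulation that uses the real messages of $\mathcal L$. They agree up to the trigger, so $t_j=t$. Through round $t+J-1$, group-1 clients outside $\mathcal L$ have only failed coins from the trigger onward, so their answers do not involve $a_j$. The answers to group 2 involve $a_j$ only at points that hit it. By induction over the calls, the queries of group 2 agree in the two runs through round $t+J$. Thus task $j$ is not fast. The total failure probability is at most $\frac1{20}+\frac1{80}=\frac1{16}$.

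*Conclusion.* By Markov's inequality, with probability at least $3/4$, event (E) holds and at least half of the tasks are not fast. Suppose that the output hits the last secret on this event. Then (E) gives $t_1\le t_1'\le t_2\le\dots\le t_{2^\ell}'\le T$, and so $T\ge2^{\ell-1}(J+1)$.

If $T$ is smaller, then $g(\hat w)=0$ with probability at least $3/4$. Lemma A.5 gives $\mathbb E\|\nabla F(\hat w)\|^2\ge3\epsilon^2$ after rescaling, where the expectation includes the secrets. Some fixed instance then violates the protocol's guarantee. Therefore

$$
T\ge2^{\ell-1}(J+1)\gtrsim\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma_l^2}{NH\epsilon^2}+\sqrt{\frac{\tau\sigma_l^2}{LBNH\epsilon^2}}\right).
$$

Together with Appendix A.2, this proves Theorem 4.5. ∎
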